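# A short proof of the almost sure rates of the $k_T$-occupation time density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labrador obtained two pointwise almost sure rates for the $k_T$-occupation time density estimator of a strongly mixing process. The rate is $\ln T/\sqrt T$ under geometric mixing and the Castellana–Leadbetter condition. It is $(\ln T/T)^{1/3}$ under arithmetic mixing of order $\beta>5$ and Bosq's condition. We give one elementary proof of both results, for the same choices of $k_T$, at any point where the density is positive and differentiable. The proof uses no blocks and no coupling, and it quotes no exponential inequality.

**Résumé**

**Une preuve courte des vitesses presque sûres de l'estimateur de la densité du $k_T$-temps d'occupation.** Labrador a obtenu la vitesse $\ln T/\sqrt T$ sous mélange fort géométrique et la condition de Castellana–Leadbetter, et la vitesse $(\ln T/T)^{1/3}$ sous mélange fort arithmétique d'ordre $\beta>5$ et la condition de Bosq. Nous en donnons une preuve élémentaire commune, pour les mêmes choix de $k_T$, en tout point où la densité est strictement positive et dérivable.

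## Version française abrégée

Les deux théorèmes de [8] se ramènent à une borne de déviation pour le temps passé dans un petit intervalle. Cette borne y est obtenue par découpage en blocs, couplage et inégalité exponentielle. Nous la déduisons ici d'un seul calcul. On dérive en $t$ l'espérance de $\phi(Z_t)$, où $Z_t$ est un temps d'occupation recentré et normalisé, et où $\phi'(z)=e^{-|z|}$. Le poids $\phi'(Z_t)$ est borné et varie lentement. On peut donc le comparer à ses valeurs passées, puis appliquer l'inégalité de covariance usuelle. Le lemme de Borel–Cantelli donne alors les deux vitesses, avec des constantes explicites.

## 1. Introduction

The nearest neighbor density estimator goes back to Loftsgaarden and Quesenberry [10], and Tran [14] studied it for dependent sequences. Labrador [8] carried it over to continuous time, where the number of neighbors becomes an amount of time $k_T$. He stated two almost sure rates for strongly mixing processes, in the cases known as superoptimal and optimal (see Bosq [1]). A later article on the same estimator is [9], which we have not been able to consult.

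Both rates reduce to a deviation bound for the time spent in a small interval. The proof sketched in [8] cuts the path into blocks, couples them with independent blocks, and applies an exponential inequality. One could instead quote Rio's Fuk–Nagaev inequality [13], but its proof also rests on blocks and coupling. Dedecker and Merlevède [3] replace coupling by a martingale approximation and a Rosenthal inequality, and they keep the blocks. The Bernstein inequalities of Merlevède, Peligrad and Rio [11] use a Cantor-like system of blocks. The recent tail bounds of Gao, Hou and Lin [5] for nearest neighbor radii are also proved by blocking.

In this Note we replace these constructions by one computation, Lemma 2.3. We follow in time the expectation of a test function with derivative $e^{-|z|}$. Like the usual weight $e^z$, this weight has a Lipschitz logarithm, so it can be compared with its own past values. Unlike $e^z$, it is bounded by $1$, so separating it from the present costs only a mixing coefficient. The two rates then come from two choices of a time lag. Apart from calculus, we use only the covariance bound (1) below and the Borel–Cantelli lemma.

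Several ideas are borrowed. Following a test function along the sum and delaying its argument is the Lindeberg method, developed for mixing sequences by Rio [12]. Delyon's exponential inequalities [4], whose correction terms are conditional moments, are close in spirit. The passage from the random radius to two deterministic radii is standard, and it is the first step in [8]. What we add is the bounded weight and the short argument it permits.

### 1.1. Notations and assumptions

Throughout, $(X_t)_{t\in\mathbb R}$ is a real measurable process and all the $X_t$ have the same law $\mu$, with density $f$. For $s\ne t$, the pair $(X_s,X_t)$ is assumed to have a density $f_{s,t}$, and $g_{s,t}=f_{s,t}-f\otimes f$. We fix a point $x$ and write $I_r=[x-r,x+r]$. Lebesgue measure is denoted by $|\cdot|$.

The strong mixing coefficient is
$$\alpha(u)=\sup_t\,\sup\big\{|P(E\cap F)-P(E)P(F)| : E\in\sigma(X_s,\,s\le t),\ F\in\sigma(X_s,\,s\ge t+u)\big\}.$$
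The $\sigma$-fields are completed, so that integrals over a time interval are measurable for the $\sigma$-field of that interval. Let $U$ and $V$ be measurable for the two $\sigma$-fields above, with values in intervals of lengths $\ell$ and $\ell'$. Hoeffding's identity $\operatorname{Cov}(U,V)=\iint\operatorname{Cov}(\mathbf 1_{U>y},\mathbf 1_{V>z})\,dy\,dz$ gives the classical bound (see Ibragimov [7])
$$|\operatorname{Cov}(U,V)|\le \ell\,\ell'\,\alpha(u).\tag{1}$$

We number the assumptions as in [8].

- $\mathrm H_1$: $f(x)>0$, $f$ is differentiable at $x$, and $g_{s,t}=g_{|t-s|}$ depends only on $|t-s|$.
- $\mathrm H_{2.1}$ (Castellana and Leadbetter [2]): $\int_0^\infty\|g_u\|_\infty\,du<\infty$.
- $\mathrm H_{2.2}$ (Bosq [1]): for some Borel set $\Gamma\subset\mathbb R^2$ containing the diagonal,
$$G:=\sup_{(s,t)\notin\Gamma}\|g_{s,t}\|_\infty<\infty,\qquad l_\Gamma:=\limsup_{T\to\infty}\frac{|\Gamma\cap[0,T]^2|}{T}<\infty .$$
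- $\mathrm H_{3.1}$: $\alpha(u)\le a\rho^u$ for some $a>0$ and $0<\rho<1$.
- $\mathrm H_{3.2}$: $\alpha(u)\le bu^{-\beta}$ for some $b>0$ and $\beta>5$.

**Remark 1.** Our $\mathrm H_1$ is weaker than that of [8], where the process is also bounded and $f$ is $C^1$ near $x$. The conditions $k_T\to\infty$ and $k_T/T\to0$ of [8] hold for the values of $k_T$ used below.

### 1.2. Definition and existence of the estimator

Let $\nu_T(I)=\int_0^T\mathbf 1_I(X_t)\,dt$. As in [8], we assume that the process has a local time, that is, $\nu_T$ is almost surely absolutely continuous (see [6]). Then $r\mapsto\nu_T(I_r)$ is continuous and nondecreasing, and it goes from $0$ to $T$. For $0<k_T<T$, the equation $\nu_T(I_{\delta_T})=k_T$ therefore has a solution $\delta_T>0$. The estimator is
$$f_T(x)=\frac{k_T}{2T\delta_T}.$$
Local time is used only here, and the results hold whichever solution $\delta_T$ is chosen.

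## 2. Results

Let $(T_n)$ be any sequence with $T_{n+1}-T_n\ge d>0$. The following are Theorems 2.1 and 2.2 of [8], with explicit constants.

**Theorem 2.1.** *Assume $\mathrm H_1$, $\mathrm H_{2.1}$ and $\mathrm H_{3.1}$, and take $k_T=\sqrt T\,\ln T$. Then*
$$\limsup_n\frac{\sqrt{T_n}}{\ln T_n}\,|f_{T_n}(x)-f(x)|\le\Big(84+\frac{6}{\ln(1/\rho)}\Big)f(x)\quad a.s.$$

**Theorem 2.2.** *Assume $\mathrm H_1$, $\mathrm H_{2.2}$ and $\mathrm H_{3.2}$, and take $k_T=T^{2/3}(\ln T)^{1/3}$. Then*
$$\limsup_n\Big(\frac{T_n}{\ln T_n}\Big)^{1/3}|f_{T_n}(x)-f(x)|\le(86+21\,l_\Gamma)\,f(x)\quad a.s.$$

**Remark 2.** The bounds announced in [8] depend on $f(x)$, $f'(x)$, and $\rho$ or $l_\Gamma$. Ours do not involve $f'(x)$. We have not optimized the numerical constants.

Both theorems follow from one lemma.

**Lemma 2.3.** *Let $\psi:\mathbb R\to[-1,1]$ be a Borel function. Put $\zeta_t=\psi(X_t)$ for $t\ge0$ and $\zeta_t=0$ for $t<0$. Let $p>0$ and $R_t=\frac1p\int_{t-p}^t|\zeta_s\zeta_t|\,ds$. If*
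$$\mathbb E\zeta_t+e^3\,\mathbb ER_t\le0\qquad\text{for all }t\ge0,\tag{2}$$
*then, for all $T,\lambda>0$,*
$$P\Big(\int_0^T\zeta_t\,dt\ge p\lambda\Big)\le e^{-\lambda}+\frac{10\,T\alpha(p)}{p}.$$

**Proof.** Set
$$Z_t=-\lambda+\frac1p\int_{-\infty}^t\zeta_s\,ds,\qquad W_t=e^{-|Z_t|},\qquad \phi(z)=\int_{-\infty}^ze^{-|y|}\,dy .$$
Since $\phi\ge\mathbf 1_{[0,\infty[}$ and $\phi(Z_0)=e^{-\lambda}$, the chain rule gives
$$P(Z_T\ge0)\le\mathbb E\phi(Z_T)=e^{-\lambda}+\frac1p\int_0^T\mathbb E(\zeta_tW_t)\,dt .$$
It remains to show that $\mathbb E(\zeta_tW_t)\le10\,\alpha(p)$.

The path $W$ is Lipschitz, with $|W_s'|\le W_s|\zeta_s|/p\le W_s/p$ almost everywhere. Hence $W$ changes by a factor of at most $e$ during a time $p$. In particular $W_s\le e^2W_{t-2p}$ for $s\in[t-p,t]$. Integrating $W'$ over this interval, we get
$$\zeta_tW_t\le\zeta_tW_{t-p}+e^2R_tW_{t-2p}.$$
In each product on the right, the two factors depend on times at least $p$ apart, because $R_t$ involves only $[t-p,t]$. Moreover $\zeta_t\in[-1,1]$, while $R_t$ and $W$ take values in $[0,1]$. So (1) yields
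$$\mathbb E(\zeta_tW_t)\le\mathbb E\zeta_t\,\mathbb EW_{t-p}+e^2\,\mathbb ER_t\,\mathbb EW_{t-2p}+(2+e^2)\,\alpha(p).$$
As $W_{t-2p}\le eW_{t-p}$, the first two terms add up to at most $(\mathbb E\zeta_t+e^3\,\mathbb ER_t)\,\mathbb EW_{t-p}\le0$. Finally $2+e^2<10$. $\square$

**Proof of Theorems 2.1 and 2.2.** Put $h=k_T/T$. In both theorems, $h$ is the rate to be proved. Define the lag $p=\kappa Th^2/\ln T$ and the constant $M=2\kappa+21(4+L)$, where $\kappa$ and $L$ are as follows.

| | $h$ | $\kappa$ | $p$ | $L$ |
|---|---|---|---|---|
| Theorem 2.1 | $\ln T/\sqrt T$ | $3/\ln(1/\rho)$ | $\kappa\ln T$ | $0$ |
| Theorem 2.2 | $(\ln T/T)^{1/3}$ | $1$ | $1/h$ | $l_\Gamma$ |

The bound claimed in each theorem is $Mf(x)$. Below, $T$ is large, and the $o(\cdot)$ terms are deterministic and do not depend on $s$ or $t$.

*Step 1: reduction to the lemma.* For each choice of sign, set
$$r_\pm=\frac{h}{2f(x)(1\mp Mh)},\qquad I=I_{r_\pm},\qquad \zeta_t=\pm\big(h-\mathbf 1_I(X_t)\big)+2\kappa h^2\quad(t\ge0).$$
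Then $|\zeta_t|\le1$ and
$$\int_0^T\zeta_t\,dt=\pm\big(k_T-\nu_T(I)\big)+2p\ln T.\tag{3}$$
Suppose that $|f_T(x)-f(x)|>Mf(x)h$. Then $\delta_T>r_+$ or $\delta_T<r_-$, so $\nu_T(I_{r_+})\le k_T$ or $\nu_T(I_{r_-})\ge k_T$. Thus, for one of the two signs, the integral (3) is at least $2p\ln T$. Once (2) is checked, Lemma 2.3 with $\lambda=2\ln T$ gives
$$P\big(|f_T(x)-f(x)|>Mf(x)h\big)\le\frac{2}{T^2}+\frac{20\,T\alpha(p)}{p}.\tag{4}$$

*Step 2: checking (2).* Since $f$ is differentiable at $x$ and $I_r$ is symmetric about $x$, we have $\mu(I_r)=2rf(x)+o(r^2)$. Hence $\mu(I)=h\pm Mh^2+o(h^2)$ and
$$\mathbb E\zeta_t=(2\kappa-M+o(1))\,h^2=-\big(21(4+L)+o(1)\big)h^2 .$$
Let $\gamma(u)=|\operatorname{Cov}(\mathbf 1_I(X_0),\mathbf 1_I(X_u))|$. From $|\zeta_t|\le\mathbf 1_I(X_t)+h+2\kappa h^2$ we obtain
$$\mathbb ER_t\le\big(\mu(I)+h+2\kappa h^2\big)^2+\frac1p\int_0^p\gamma(u)\,du .$$
The square equals $(4+o(1))h^2$, and $e^3<21$. So (2) holds for large $T$ provided that
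$$\frac1p\int_0^p\gamma(u)\,du\le(L+o(1))\,h^2.\tag{5}$$
We have three immediate bounds: $\gamma(u)\le|I|^2\|g_u\|_\infty$, $\gamma(u)\le\mu(I)$ and $\gamma(u)\le\alpha(u)$. Also $|I|=O(h)$.

In Theorem 2.1, the first bound and $\mathrm H_{2.1}$ give $\int_0^p\gamma=O(h^2)$. Since $p\to\infty$, (5) follows.

In Theorem 2.2, let $B=\{u>0:\gamma(u)>G|I|^2\}$. If $u\in B$, then $\|g_u\|_\infty>G$, so every pair $(s,t)$ with $|t-s|=u$ lies in $\Gamma$. Therefore $2S\,|B\cap[0,S]|\le|\Gamma\cap[0,2S]^2|$ for all $S>0$. Letting $S\to\infty$ gives $|B|\le l_\Gamma$. Now bound $\gamma$ by $\mu(I)$ on $B$, by $G|I|^2$ on $]0,\sqrt p\,]\setminus B$, and by $bp^{-\beta/2}$ beyond $\sqrt p$. As $p=1/h$ and $\beta>5$,
$$\int_0^p\gamma(u)\,du\le l_\Gamma\,\mu(I)+G|I|^2\sqrt p+bp^{1-\beta/2}=(l_\Gamma+o(1))\,h .$$
Dividing by $p$ gives (5).

*Step 3: summation.* In Theorem 2.1, $\alpha(p)\le aT^{-3}$. In Theorem 2.2,
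$$T\alpha(p)/p\le b\,T^{(2-\beta)/3}(\ln T)^{(\beta+1)/3},$$
and $(2-\beta)/3<-1$ because $\beta>5$. In both cases the right side of (4) is $O(T^{-1-\eta})$ for some $\eta>0$. Since $T_n\ge T_0+nd$, it is summable along $(T_n)$. The Borel–Cantelli lemma ends the proof. $\square$

**Remark 3.** Under the same assumptions, both bounds hold with the upper limit taken over all real $T\to\infty$. To see this, run the proof at the integers $T=n$ with $\lambda=\frac32\ln n$, and write $h_n$, $p_n$, $r_\pm(n)$ for the corresponding parameters. By (3), almost surely for all large $n$ and both signs,
$$\pm\big(\nu_n(I_{r_\pm(n)})-k_n\big)>\tfrac12\,p_n\ln n>2 .$$
For $T\in[n,n+1]$, the quantities $\nu_T(I_r)$ and $k_T$ differ from $\nu_n(I_r)$ and $k_n$ by at most $1$. Hence $r_-(n)<\delta_T<r_+(n)$. Since $k_T/T=h_n(1+O(1/n))$ and $1/n=o(h_n)$, it follows that $|f_T(x)-f(x)|\le(M+o(1))f(x)\,k_T/T$.

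## References

[1] D. Bosq, Nonparametric Statistics for Stochastic Processes, second ed., Lecture Notes in Statist., vol. 110, Springer, New York, 1998.

[2] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[3] J. Dedecker, F. Merlevède, A deviation bound for $\alpha$-dependent sequences with applications to intermittent maps, arXiv:1601.05567, 2016.

[4] B. Delyon, Exponential inequalities for sums of weakly dependent variables, Electron. J. Probab. 14 (2009) 752–779.

[5] Y. Gao, Y. Hou, Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343, 2026.

[6] D. Geman, J. Horowitz, Occupation densities, Ann. Probab. 8 (1980) 1–67.

[7] I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962) 349–382.

[8] B. Labrador, Almost sure convergence of the $k_T$-occupation time density estimator, C. R. Acad. Sci. Paris, Ser. I 343 (2006) 665–669.

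[9] B. Labrador, Strong pointwise consistency of the $k_T$-occupation time density estimator, Statist. Probab. Lett. 78 (2008).

[10] D.O. Loftsgaarden, C.P. Quesenberry, A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965) 1049–1051.

[11] F. Merlevède, M. Peligrad, E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions, IMS Collections, 2009; arXiv:1202.4777.

[12] E. Rio, About the Lindeberg method for strongly mixing sequences, ESAIM Probab. Statist. 1 (1997) 35–61.

[13] E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants, Math. Appl., vol. 31, Springer, Berlin, 2000.

[14] L.T. Tran, On multivariate variable-kernel density estimates for time series, Canad. J. Statist. 19 (1991) 371–387.
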